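# A distribution-free finite-sample bound for the type-I error of the Brunner–Munzel test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Brunner–Munzel test of $\theta=P(X<Y)+\frac12P(X=Y)=\frac12$ is justified by limit theorems and simulations. Here its type-I error is bounded for all sample sizes $n_1,n_2\ge2$ and all pairs of distributions, with or without ties. For two independent samples of equal size $m$ and $\theta\le\frac12$, the statistic satisfies
$$P(T\ge t)\le\exp\left(-0.47\,\frac{mt^2}{m-1+t^2}\right),\qquad t>0 .$$
With $\frac12$ in place of $0.47$ this is the classical bound for Student's statistic under symmetry. No symmetry is assumed here, and the constant $\frac12$ is shown to be false. For sample sizes $m\le n$ the bound holds with the exponent multiplied by $(m-1)/(n-1)$, and a factor of this order is necessary. The proof starts from the unbiased variance estimator studied by Brunner and Konietschke. This estimator turns out to be the squared standard error of the mean of $m$ real numbers, the roots of a permanent. We also determine the limit of the worst-case level at all but countably many critical values when $m/n$ has a positive limit. Ordinal data with three categories are least favourable.

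## 1 Introduction

The nonparametric Behrens–Fisher problem is to test $H_0:\theta=\frac12$ for the Mann–Whitney effect $\theta$ when the two distributions may differ in any other respect. Brunner and Munzel (2000) divided $\hat\theta-\frac12$ by the standard error of DeLong et al. (1988) and proved asymptotic normality for fixed distributions with positive placement variances. Their test has been recommended as the default rank test (Karch, 2021). Its behaviour in finite samples is known mainly from simulations (Nowak et al., 2022), which indicate that it can be liberal at small levels (Schüürhuis et al., 2025).

Brunner and Konietschke (2024) pointed out that the bias of the variance estimator depends on the unknown distributions and contributes to this error. They studied the unbiased estimator $\hat\sigma_N^2$ of Bamber (1975) and gave the inequalities $0\le\hat\sigma_N^2\le\hat\theta(1-\hat\theta)/(m-1)$, where $m$ is the smaller sample size. The question behind their work remains: how large can the type-I error of the studentized statistic be?

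One might expect that no useful bound exists. The one-sample $t$-test has worst-case level 1 at every sample size, even for bounded observations, because a rare value can balance a small shift of all the others. Ties allow the Mann–Whitney variance to be arbitrarily small, so the same breakdown seems possible here.

The aim of this paper is to show that it cannot occur unless the design is very unbalanced. For equal sample sizes, the Brunner–Munzel statistic obeys nearly the bound that Student's statistic obeys under symmetry (Efron, 1969), over the whole of $H_0$ and at every level. Two facts lead to this result. First, $\hat\theta$ and $\hat\sigma_N^2$ are exactly the mean and the squared standard error of a single sample of real roots. Second, transitivity of the ordering forces the third moment of these roots to be small in large balanced designs with $\hat\theta$ near $\frac12$.

Section 2 fixes the notations. The bound is derived in Sect. 3 and stated in Theorem 3.5. Section 4 compares it with earlier results. Section 5 treats its sharpness and the worst-case level in large samples. The longer proofs are in the Appendix.

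## 2 Statistical model and notations

### 2.1 The studentized Mann–Whitney statistics

Let $X_{ik}\sim F_i$, $k=1,\dots,n_i$, $i=1,2$, be independent, where $n_1,n_2\ge2$ and $F_1,F_2$ are arbitrary distributions on the real line. Put
$$m=\min\{n_1,n_2\},\qquad n=\max\{n_1,n_2\},\qquad \rho=\frac{m-1}{n-1}.$$
Exchanging the samples and reversing the axis changes none of the statistics below. We therefore take $n_1=m$ and $n_2=n$.

Let $s(x,y)=\operatorname{sign}(y-x)$ and $s_{kl}=s(X_{1k},X_{2l})$. Then $2\theta-1=E(s_{11})$, and $2\hat\theta-1$ is the mean of all $s_{kl}$. The placement of an observation is the number of smaller observations in the other sample, with ties counted as $\frac12$. Let $Q_i^2$ be the sum of squares of the centered placements in sample $i$, and let $\hat\tau_N$ be the proportion of pairs with $s_{kl}=0$. The two variance estimators are
$$\hat\sigma_{DL}^2=\frac{Q_1^2}{m(m-1)n^2}+\frac{Q_2^2}{n(n-1)m^2},\qquad
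\hat\sigma_N^2=\frac{Q_1^2+Q_2^2-mn[\hat\theta(1-\hat\theta)-\hat\tau_N/4]}{m(m-1)n(n-1)} .$$
We consider
$$T_{BM}=\frac{\hat\theta-1/2}{\hat\sigma_{DL}},\qquad T_N=\frac{\hat\theta-1/2}{\hat\sigma_N}.$$
The first is the Brunner–Munzel statistic. We set $0/0=0$, and a non-zero number divided by 0 is $\pm\infty$.

### 2.2 Moments of the sign kernel

For independent $X\sim F$ and $Y\sim G$ define
$$d=E\,s(X,Y),\qquad a(x)=E\,s(x,Y)-d,\qquad b(y)=E\,s(X,y)-d .$$
Omitting the arguments $X$ and $Y$, let
$$v_1=Ea^2,\qquad v_2=Eb^2,\qquad v_0=E(s-d-a-b)^2 .$$
Then $Es^2=d^2+v_0+v_1+v_2$. Further let
$$M_2=d^2+v_1+v_2,\qquad M_3=d^3+3d(v_1+v_2)+Ea^3+Eb^3+3E(a\,b\,s). \tag{2.1}$$

A hat denotes the value at the two empirical distributions, so that $\hat d=2\hat\theta-1$. We have $Q_1^2=mn^2\hat v_1/4$, $Q_2^2=m^2n\hat v_2/4$ and $4\hat\theta(1-\hat\theta)-\hat\tau_N=\hat v_0+\hat v_1+\hat v_2$. Hence
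$$4\hat\sigma_{DL}^2=\frac{\hat v_1}{m-1}+\frac{\hat v_2}{n-1},\qquad
4\hat\sigma_N^2=4\hat\sigma_{DL}^2-\frac{\hat v_0}{(m-1)(n-1)}. \tag{2.2}$$
Finally put
$$V=\hat d^2+\hat v_1+\rho\hat v_2,\qquad V_N=V-\frac{\hat v_0}{n-1},\qquad S=\frac{\sqrt m\,\hat d}{\sqrt V}.$$
Since $V=\hat d^2+4(m-1)\hat\sigma_{DL}^2$, we have for $t>0$
$$T_{BM}\ge t\iff S\ge r,\qquad\text{where } r=\sqrt{\frac{mt^2}{m-1+t^2}} . \tag{2.3}$$
The same equivalence holds for $T_N$ with $V_N$ in place of $V$.

## 3 Derivation of the bound

### 3.1 The unbiased estimator as a sample variance

Let $\pi$ be a uniformly distributed injection of $\{1,\dots,m\}$ into $\{1,\dots,n\}$, and let $E_\pi$ denote expectation over $\pi$ for fixed data. Consider the polynomial
$$L(\lambda)=E_\pi\prod_{k=1}^m\left(1+\lambda s_{k\pi(k)}\right).$$

We use the monotone column permanent theorem of Brändén, Haglund, Visontai and Wagner (2011): *if all columns of a real square matrix $A$ are non-increasing and $J$ is the matrix of ones, then $\operatorname{per}(zJ+A)$ has only real zeros.*

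Sort the second sample in decreasing order, transpose $(s_{kl})$ and append $n-m$ zero columns. The resulting matrix $A$ has non-increasing columns, and
$$\operatorname{per}(zJ+A)=n!\,z^{n-m}E_\pi\prod_{k=1}^m(z+s_{k\pi(k)}).$$
So there are real numbers $y_1,\dots,y_m$, which we call the *roots* of the data, such that
$$E_\pi\prod_{k=1}^m(z+s_{k\pi(k)})=\prod_{k=1}^m(z+y_k). \tag{3.1}$$
For real $|z|>1$ all factors on the left are non-zero and have the same sign. Therefore $|y_k|\le1$.

Replace $z$ by $z-\hat d$ in (3.1), write $x_{kl}=s_{kl}-\hat d$, and compare the coefficients of $z^{m-1}$ and $z^{m-2}$. This gives $\sum_k(y_k-\hat d)=0$ and, by inclusion and exclusion,
$$\sum_k(y_k-\hat d)^2=-\frac{\sum_{k\ne k',\,l\ne l'}x_{kl}x_{k'l'}}{n(n-1)}
=\frac{mn^2\hat v_1+m^2n\hat v_2-mn(\hat v_0+\hat v_1+\hat v_2)}{n(n-1)} .$$
By (2.2), the right side equals $4m(m-1)\hat\sigma_N^2$. This proves the following representation.

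**Theorem 3.1.** *For every data set, with or without ties, $L(\lambda)=\prod_{k=1}^m(1+\lambda y_k)$ with $y_k\in[-1,1]$, $\sum y_k=m\hat d$ and $\sum y_k^2=mV_N$. The numbers $P_k=(1+y_k)/2\in[0,1]$ satisfy*
$$\hat\theta=\frac1m\sum_{k=1}^mP_k,\qquad \hat\sigma_N^2=\frac1{m(m-1)}\sum_{k=1}^m(P_k-\hat\theta)^2 .$$

**Remarks 3.1.**

1. Both inequalities of Brunner and Konietschke (2024) follow at once. The lower one holds for any sum of squares, and the upper one follows from $P_k^2\le P_k$.
2. $T_N$ is the one-sample $t$-statistic of $P_1,\dots,P_m$. The roots are in general dependent, so one-sample tail bounds do not apply directly.

### 3.2 A maximal inequality

The next lemma is the only probabilistic step. Its proof in Sect. A.1 adapts an argument of Ming et al. (2026) for one sample.

**Lemma 3.2.** *If $\theta\le\frac12$, then $P\left(\max_{0\le\lambda\le1}L(\lambda)\ge q\right)\le1/q$ for all $q>1$.*

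It remains to show that $\max L$ is large for every data set with large $S$. For $0\le\lambda<1$ and $|y|\le1$,
$$\log(1+\lambda y)\ge\lambda y+\tfrac12\log(1-\lambda^2)\,y^2+(\operatorname{artanh}\lambda-\lambda)\,y^3 . \tag{3.2}$$
Indeed, the cubic interpolates $f(y)=\log(1+\lambda y)$ at the nodes $-1,0,0,1$. The remainder is $f^{(4)}(\xi)\,y^2(y^2-1)/24$ for some $\xi\in[-1,1]$, and it is non-negative.

### 3.3 The third moment of the roots

If the observations are replicated to form two large samples of equal size, the first three moments of the roots tend to $\hat d$, $\hat M_2$ and $\hat M_3$. The van der Waerden inequality for permanents carries the resulting bound back to the original data (Sect. A.2).

**Lemma 3.3.** *For every data set and $0\le\lambda<1$,*
$$\frac1m\log L(\lambda)\ge\lambda\hat d+\tfrac12\log(1-\lambda^2)\,\hat M_2+(\operatorname{artanh}\lambda-\lambda)\,\hat M_3 .$$

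A variable with values in $\{-1,0,1\}$ has equal first and third moments. The central step of the paper is that this nearly holds for $d$ and $M_3$, however small $M_2$ may be.

**Lemma 3.4.** *Let $F$ and $G$ be arbitrary, and let $h^*$ be the largest point mass of $(F+G)/2$. Then*

1. $|M_3-d|\le\frac3{10}M_2$;
2. $v_0\le\frac12M_2$;
3. $M_2\ge\frac23(1-h^{*2})$, *and* $M_2\ge\frac23$ *if* $P(X=Y)=0$;
4. $|d|\le M_2+d^2$.

The proof is in Sect. A.3.

### 3.4 The main result

Let $\hat d>0$ and $\lambda=\tanh x$ with $x\ge0$. Lemmas 3.3 and 3.4(1) give
$$\frac1m\log L(\lambda)\ge x\hat d-\hat M_2\,\psi(x),\qquad \psi(x)=\log\cosh x+\tfrac3{10}(x-\tanh x).$$
The quadratic $\frac{50}{141}\lambda^2-\frac3{10}\lambda+\frac3{47}$ has discriminant $\frac9{100}-\frac{200}{2209}<0$. Hence
$$\psi'(x)=\lambda+\tfrac3{10}\lambda^2\le\tfrac{50}{47}\left(\lambda+\tfrac13\lambda^3\right)\le\tfrac{50}{47}x ,$$
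and so $\psi(x)\le\frac{25}{47}x^2$. Choosing $x=0.94\,\hat d/\hat M_2$ and using $V\ge\rho\hat M_2$, we obtain
$$\max_\lambda\log L(\lambda)\ge0.47\,\frac{m\hat d^2}{\hat M_2}\ge0.47\,\rho\,S^2 . \tag{3.3}$$

A second estimate is better for very unequal sample sizes. Let
$$\kappa(u)=\frac{u-\log(1+u)}{u^2}=\int_0^1\frac{w\,dw}{1+uw}.$$
This function decreases from $\kappa(0)=\frac12$, and $u\kappa(u)\to1$ as $u\to\infty$. Apply (3.2) to the roots of the original data and use $y^3\ge-y^2$ and $V_N\le V$. This gives $\log L(\lambda)\ge m[\lambda\hat d+(\lambda+\log(1-\lambda))V]$. With $u=\hat d/V$ and $\lambda=u/(1+u)$,
$$\max_\lambda\log L(\lambda)\ge\kappa(u)\,S^2 . \tag{3.4}$$

Two bounds on $u$ are available. For $K=\max\{2,1/\rho\}$, Lemma 3.4(4) gives
$$V\ge\frac{2\hat d^2+\hat v_1+\hat v_2}{K}\ge\frac{\hat d}{K},$$
so $u\le K$. If there are no ties between the samples, Lemma 3.4(3) gives $V\ge2\rho/3$, so $u=S/\sqrt{mV}\le S\sqrt{3/(2\rho m)}$. Note that $S^2\kappa(cS)$ increases with $S>0$ for every $c>0$.

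Finally, Lemma 3.4(2) and $\hat M_2\le V/\rho$ yield
$$V_N\ge V-\frac{V}{2\rho(n-1)}=\frac{2m-3}{2m-2}\,V . \tag{3.5}$$
Combining (2.3) and (3.3)–(3.5) with Lemma 3.2 proves the main result.

**Theorem 3.5.** *Let $n_1,n_2\ge2$, and let $F_1,F_2$ be any distributions with $\theta\le\frac12$. For $t>0$ put $r=\sqrt{mt^2/(m-1+t^2)}$. Then*

1. $P(T_{BM}\ge t)\le\exp(-0.47\,\rho\,r^2)$.
2. $P(T_{BM}\ge t)\le\exp(-\kappa(K)\,r^2)$, *where* $K=\max\{2,1/\rho\}$.
3. *If $P(X_{11}=X_{21})=0$, then* $P(T_{BM}\ge t)\le\exp\left(-\kappa\big(r\sqrt{3/(2\rho m)}\big)\,r^2\right)$.
4. *All three bounds hold for $T_N$ if $r^2$ is replaced throughout by $\frac{2m-3}{2m-2}r^2$.*

*If $\theta=\frac12$, twice these bounds hold for $|T_{BM}|$ and $|T_N|$, respectively.*

**Remarks 3.2.**

1. Let $n_1=n_2=m$ and $r_\alpha^2=\log(2/\alpha)/0.47<m$. The test that rejects when
$$|T_{BM}|\ge r_\alpha\sqrt{\frac{m-1}{m-r_\alpha^2}}$$
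has level at most $\alpha$ on all of $H_0$. For $\alpha=0.05$, $0.005$ and $5\cdot10^{-8}$, one finds $r_\alpha\approx2.80$, $3.57$ and $6.10$. The normal quantiles are $1.96$, $2.81$ and $5.45$, and the ratio tends to $0.94^{-1/2}\approx1.03$ as $\alpha\to0$.
2. No bound can tend to 0 as $t\to\infty$ for fixed $m$. If $F_2$ is a point mass and $F_1$ puts mass $\frac12$ on either side of it, then $P(T_{BM}=\infty)=2^{-m}$.
3. Identical distributions within the samples are not needed. The proof uses only independence and $E(s_{kl})\le0$ for all $k,l$.

## 4 Comparison with results from the literature

### Efron's bound

For $m$ independent observations that are symmetric about 0, Student's statistic exceeds $t$ with probability at most $\exp(-r^2/2)$, with $r$ as in (2.3). This follows by conditioning on the absolute values, the approach of Efron (1969). Under $H_0:\theta=\frac12$ there is no such invariance under sign changes or permutations. Lemma 3.4(1) takes its place, at a cost of 6% of the exponent in balanced designs.

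### Bounds based on the maximal variance

Hoeffding (1963) averaged over matchings of the two samples and obtained $P(\sqrt m\,\hat d\ge r)\le\exp(-r^2/2)$ for $\theta\le\frac12$. This corresponds to the maximal variance of Birnbaum and Klose (1957). Without ties, it combines with $V\ge2\rho/3$ to give the exponent $\rho r^2/3$ for $T_{BM}$. With ties, $V$ can be of order $1/m$ in a balanced design, and no useful bound follows. Valid tests of $H_0$ based on other statistics are known (Schlag, 2015), but they do not describe the level of the Brunner–Munzel test.

### Moderate deviations

Chang, Shao and Zhou (2016) proved Cramér-type theorems for studentized two-sample $U$-statistics, including the Mann–Whitney statistic. For fixed non-degenerate distributions and moderate $t$, these are more precise than Theorem 3.5. Their error terms involve standardized moments, which are unbounded over $H_0$. Theorem 3.5 has explicit constants and covers all $t$ and all distributions.

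### Maximal inequalities and permanents

For a single sample of non-negative variables, the analogue of Lemma 3.2 was proved by Ming et al. (2026) and by Zhu and Duchi (2026). The quadratic lower bound for the logarithm used in (3.4) appears in Fan et al. (2015). For zero-one matrices, and hence for data without ties, real-rootedness of the permanent goes back to Haglund, Ono and Wagner (1999). Combining matrix scaling with the van der Waerden inequality is a known technique (Linial et al., 2000). For continuous distributions, the formula for $M_2$ in (A.1) is a form of an identity of Lehmann (1951). To our knowledge, the identification in Theorem 3.1, the third-moment inequality and the resulting bound for $T_{BM}$ are new.

## 5 Least favourable distributions

### 5.1 Sharpness of the exponent

**Theorem 5.1.** *Consider a sequence of designs with $m\to\infty$. Suppose that there are constants $C,\gamma>0$ such that $P(S\ge r)\le Ce^{-\gamma r^2}$ for all these designs, all $r>0$ and all $F_1,F_2$ with $\theta=\frac12$.*

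1. *If $n_1=n_2$, then $\gamma<\frac12$. This remains true if the bound is required only for continuous distributions.*
2. *If $m/n\to\rho_0\in(0,1]$, then $\gamma\le\log(1+\rho_0)$.*

Thus the best constant for equal sample sizes lies in $[0.47,\,0.5)$. Both $\kappa(1/\rho)$ and $\log(1+\rho)$ are asymptotic to $\rho$ as $\rho\to0$, so Theorem 3.5(2) is sharp to first order for very unequal sample sizes.

### 5.2 The worst-case level at a fixed critical value

Fix $\rho_0\in(0,1]$. Let $A^+,A^-,B^+,B^-$ be independent Poisson variables whose means satisfy
$$E(A^+-A^-)+\rho_0E(B^+-B^-)=0, \tag{5.1}$$
and put
$$T_\infty=\frac{A^+-A^-+\rho_0(B^+-B^-)}{\sqrt{A^++A^-+\rho_0^2(B^++B^-)}} .$$
Let $\Psi(t)$ and $\overline\Psi(t)$ be the suprema of $P(|T_\infty|>t)$ and $P(|T_\infty|\ge t)$ over all such means. They agree except at countably many $t$.

**Theorem 5.2.** *Let $T$ be $T_{BM}$ or $T_N$, let $t>0$, and let $\alpha^*(t)$ be the supremum of $P(|T|>t)$ over all $F_1,F_2$ with $\theta=\frac12$. Let $m\to\infty$.*

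1. *If $m/n\to\rho_0>0$, then*
$$\Psi(t)\le\liminf\alpha^*(t)\le\limsup\alpha^*(t)\le\overline\Psi(t).$$
*Distributions on three common points suffice for the lower bound.*
2. *If $m/n\to0$, then $\alpha^*(t)\to1$.*
3. *The supremum over continuous distributions tends to $2[1-\Phi(t)]$ if $n/m^2\to0$, and to $1$ if $n/m^2\to\infty$. Here $\Phi$ is the standard normal distribution function.*

**Remarks 5.1.**

1. For equal sample sizes, $T_\infty=(A-B)/\sqrt{A+B}$ with $A,B$ independent Poisson variables of the same mean. The search over all pairs of distributions reduces to one real parameter.
2. Take $\rho_0=\frac14$, $E(A^-)=1.2$, $E(B^+)=4.8$ and the other means zero. The event $\{A^-=0,\ B^+\ge4\}$ implies $T_\infty\ge2$ and has probability above $0.21$. So the nominal 5% test has an asymptotic worst-case level above 21% when the sample sizes are in the ratio $1:4$.
3. The $t$-approximation of Brunner and Munzel uses at least $m-1$ degrees of freedom. Its critical value converges uniformly to the normal quantile, so the same proof applies to it.

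## 6 Discussion

The non-negativity and the upper bound of the unbiased Mann–Whitney variance estimator have a common explanation: the estimator is computed from a sample of real roots in $[0,1]$. The same roots control the tails of the studentized statistic. For equal sample sizes, neither heteroscedasticity nor skewness nor ties can reduce the exponent below $0.47$.

Removing the bias of the variance estimator does not change the limits in Theorem 5.2. These are governed by the allocation. With ties, the level breaks down when $n/m\to\infty$. For continuous distributions it remains asymptotically correct as long as $n$ is of smaller order than $m^2$.

The bound has limitations. It concerns the value $\theta=\frac12$ only, and it lacks the factor of order $1/r$ in the normal tail. It is therefore conservative at the 5% level and most useful at the small levels that occur in multiple testing. The exact best constant for equal sample sizes is not determined here.

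## Appendix

### A.1 Proof of Lemma 3.2

A $j$-matching is a sequence of $j$ cells $(k,l)$ in distinct rows and distinct columns. Let $A_j\ge0$ be the average of $\prod(1+s_{kl})$ over all $j$-matchings, with $A_0=1$. Expanding $1+\lambda s=(1-\lambda)+\lambda(1+s)$ gives
$$L(\lambda)=\sum_{j=0}^m\binom mj\lambda^j(1-\lambda)^{m-j}A_j\le\max_jA_j .$$
Let $I_j$ be the indicator of $\max_{i\le j}A_i<q$. The difference $A_{j+1}-A_j$ is the average, over all $(j+1)$-matchings, of
$$s_{k_0l_0}\prod_{i=1}^j(1+s_{k_il_i}).$$

Fix one such term and condition on all observations except $X_{1k_0}$ and $X_{2l_0}$. The product is then a non-negative constant. As functions of the independent variables $-X_{1k_0}$ and $X_{2l_0}$, the factor $s_{k_0l_0}$ is non-decreasing and $I_j$ is non-increasing in each argument. By the inequality of Harris (1960), two such functions have non-positive covariance. Since $E(s_{k_0l_0})\le0$, it follows that $E[(A_{j+1}-A_j)I_j]\le0$.

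Hence $1+\sum_{j=0}^{m-1}(A_{j+1}-A_j)I_j$ has expectation at most 1. This variable equals the first $A_j$ that is at least $q$ if there is one, and $A_m\ge0$ otherwise. Markov's inequality completes the proof. ∎

### A.2 Proof of Lemma 3.3

Let $\nu$ be a multiple of $mn$. Repeat every observation of the first sample $\nu/m$ times and every observation of the second sample $\nu/n$ times. The empirical distributions are unchanged. Let $L_\nu$ and $y_1,\dots,y_\nu$ be the polynomial and the roots of these data.

**Step 1: moments.** By Theorem 3.1, $\nu^{-1}\sum y_k=\hat d$ and $\nu^{-1}\sum y_k^2\to\hat M_2$. For numbers with sum zero, the sum of cubes is three times the third elementary symmetric function. So (3.1) gives
$$\sum_k(y_k-\hat d)^3=\frac{\Sigma}{2\nu(\nu-1)(\nu-2)},$$
where $\Sigma$ is the sum of $x_{k_1l_1}x_{k_2l_2}x_{k_3l_3}$ over all 3-matchings of the replicated data. Write
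$$1\{k_1,k_2,k_3\text{ distinct}\}=1-\sum_{i<j}1\{k_i=k_j\}+2\cdot1\{k_1=k_2=k_3\},$$
do the same for the columns, and multiply out.

Since $\sum x_{kl}=0$, a term vanishes if one of the three cells is linked to no other. Three types of terms with four free indices remain. Three cells in one row and three cells in one column each have coefficient 2. A cell that shares its row with a second cell and its column with a third occurs in six ways. All other terms are $O(\nu^3)$. With expectations under the empirical distributions,
$$\Sigma=\nu^4\left[2Ea^3+2Eb^3+6E(a\,b\,s)\right]+O(\nu^3).$$
By (2.1), $\nu^{-1}\sum y_k^3\to\hat M_3$. By (3.2), $\liminf\nu^{-1}\log L_\nu(\lambda)$ is therefore at least the right side of the lemma.

**Step 2: an upper bound for $L_\nu$.** A positive matrix can be scaled by positive row and column factors to have any prescribed positive margins with equal totals (Sinkhorn, 1967). So we may write $1+\lambda s_{kl}=u_kw_lB_{kl}$, where all rows and columns of the $m\times n$ matrix $B$ have mean 1. Put
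$$\ell=\frac1m\sum_k\log u_k+\frac1n\sum_l\log w_l .$$

Draw $\nu$ cells of $B$ independently and uniformly. The product of their entries has expectation 1. Let $\mathcal E$ be the event that every row is drawn $\nu/m$ times and every column $\nu/n$ times. These are the most likely counts, so $P(\mathcal E)\ge(\nu+1)^{-m-n}$. Given $\mathcal E$, the cells are distributed as a uniform matching of the replicated data. Hence
$$L_\nu(\lambda)\le e^{\nu\ell}(\nu+1)^{m+n}.$$
By Step 1, $\ell$ is at least the right side of the lemma.

**Step 3: a lower bound for $L$.** Append $n-m$ rows of ones to $(1+\lambda s_{kl})$ and call the result $W$. Then $L(\lambda)=\operatorname{per}(W)/n!$. Scale it as $W_{kl}=u_k'w_l'D_{kl}'$ with $D'$ doubly stochastic. Every doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$ (Egorychev, 1981; Falikman, 1981). Thus
$$\log L(\lambda)\ge\sum_k\log u_k'+\sum_l\log w_l'-n\log n .$$

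Let $D$ have entries $B_{kl}/n$ in the first $m$ rows and $1/n$ in the others. It is doubly stochastic, and $\sum D_{kl}\log(D_{kl}'/D_{kl})\le0$ by Jensen's inequality. Consequently
$$\log L(\lambda)\ge\sum_{k,l}D_{kl}\log\frac{W_{kl}}{nD_{kl}}=\sum_{k\le m}\sum_l\frac{B_{kl}}n\log(u_kw_l)=m\ell . \qquad ∎$$

### A.3 Proof of Lemma 3.4

It suffices to treat distributions with finite support. The general case follows by passing to empirical distributions of growing samples, for which all quantities in the lemma converge almost surely.

Number the support points of $F+G$ in increasing order, and let $f_j,g_j$ be their masses under $F,G$. Put
$$h_j=\frac{f_j+g_j}2,\qquad\delta_j=f_j-g_j,\qquad\omega_j=f_jg_j=h_j^2-\frac{\delta_j^2}4,\qquad\Gamma=1-\sum_jh_j\omega_j .$$
Divide $[0,1]$ into consecutive blocks of lengths $h_j$. Let $\tilde F$ and $\tilde G$ spread the masses $f_j$ and $g_j$ uniformly over block $j$. Then $\tilde F(u)+\tilde G(u)=2u$, and $d$ is unchanged. The function
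$$Z=\tilde F-\tilde G-d/2$$
is linear on each block and satisfies $Z(0)=Z(1)$, $|Z'|\le2$ and $\int_0^1Z=0$. Let $z_j$ be its value at the midpoint of block $j$. We first prove
$$M_2=\frac23\Gamma+4\int_0^1Z^2,\qquad M_3-d=8\int_0^1Z^3-4\sum_jh_j\omega_jz_j . \tag{A.1}$$

**Step 1: the continuous pair.** A tilde marks the quantities of Sect. 2.2 for $(\tilde F,\tilde G)$. Put $p=2u-1$ and $\zeta=Z-d/2$, so that $\zeta=-d$ at $p=\pm1$. Then
$$\tilde a=\zeta-p,\qquad\tilde b=\zeta+p,\qquad \mathrm d\tilde F=\tfrac12(\mathrm dp+\mathrm d\zeta),\qquad \mathrm d\tilde G=\tfrac12(\mathrm dp-\mathrm d\zeta).$$
Integration by parts over $-1\le p\le1$ gives
$$E\tilde a^2+E\tilde b^2=\tfrac23+2\int\zeta^2\,\mathrm dp-2d^2,$$
$$E\tilde a^3+E\tilde b^3=2\int(\zeta^3+3p^2\zeta)\,\mathrm dp+2d+2d^3 .$$

For the mixed term let $H=(p^2-\zeta^2)/2$. Then
$$\tilde b\,\mathrm d\tilde G-\tilde a\,\mathrm d\tilde F=\mathrm dH,\qquad \tilde b\,\mathrm d\tilde G+\tilde a\,\mathrm d\tilde F=\zeta\,\mathrm dp-p\,\mathrm d\zeta .$$
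Because $s$ is antisymmetric, $\tilde b\,\mathrm d\tilde G$ may be replaced by $\mathrm dH$ in the double integral $E(\tilde a\,\tilde b\,s)$. Now $\int s(x,y)\,\mathrm dH(y)=\text{const}-2H(x)$, $E\tilde a=0$ and $\int H\,\mathrm dH=0$. Therefore
$$E(\tilde a\,\tilde b\,s)=-2\int H\tilde a\,\mathrm d\tilde F=-\int H(\zeta\,\mathrm dp-p\,\mathrm d\zeta)=\int\left(\tfrac23\zeta^3-2p^2\zeta\right)\mathrm dp-d+\tfrac13d^3 .$$
The terms containing $p^2\zeta$ cancel in (2.1). Substituting
$$\int\zeta^2\,\mathrm dp=2\int_0^1 Z^2+\frac{d^2}2,\qquad\int\zeta^3\,\mathrm dp=2\int_0^1 Z^3-3d\int_0^1 Z^2-\frac{d^3}4$$
gives $\tilde M_2=\frac23+4\int Z^2$ and $\tilde M_3=d+8\int Z^3$.

**Step 2: the correction for ties.** Let $a_j,b_j$ be the values of $a,b$ at the $j$-th support point. Within block $j$ we have $\tilde a=a_j-2g_j\xi$ and $\tilde b=b_j+2f_j\eta$. Here $\xi,\eta$ are the relative positions of the two observations, independent and uniform on $(-\frac12,\frac12)$. They satisfy $E[\eta\,s(\xi,\eta)]=-E[\xi\,s(\xi,\eta)]=\frac16$ and $E[\xi\eta\,s(\xi,\eta)]=0$.

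Passing from $(F,G)$ to $(\tilde F,\tilde G)$ therefore adds

- $\frac13\sum\omega_j(f_j+g_j)=\frac23\sum h_j\omega_j$ to $v_1+v_2$;
- $\sum\omega_j(g_ja_j+f_jb_j)$ to $Ea^3+Eb^3$;
- $\sum\omega_j(f_ja_j+g_jb_j)$ to $3E(a\,b\,s)$.

Since $a_j+b_j=2z_j-d$, we obtain $\tilde M_2-M_2=\frac23\sum h_j\omega_j$ and $\tilde M_3-M_3=4\sum h_j\omega_jz_j$. This proves (A.1).

**Step 3: bounds for the blocks.** Regard $Z$ as a function on a circle of length 1. The values of $Z-z_j$ at the two ends of block $j$ sum to zero. So its values at distance $w$ beyond the two ends have a sum of modulus at most $4w$. The integral of $Z-z_j$ is zero over the block and $-z_j$ over the circle. Integrating over $0\le w\le(1-h_j)/2$ gives
$$|z_j|\le\tfrac12(1-h_j)^2 .$$
The same argument applied to a single point gives $|Z|\le\frac12$. Using $\omega_j\le h_j^2$ and $h_j(1-h_j)\le\frac14$, we find
$$4\sum_jh_j\omega_j|z_j|\le\frac12\sum_jh_j^2(1-h_j)\le\frac16\Big(1-\sum_jh_j^3\Big)\le\frac\Gamma6 . \tag{A.2}$$
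The middle inequality follows by expanding $(\sum h_j)^3=1$.

Next, $|\delta_j|\le2\min\{h_j,1-h_j\}$, so $\delta_j^2\le4h_j(1-h_j)$. Hence
$$4z_j^2+\frac{\delta_j^2}3\le(1-h_j)+h_j(1-h_j)+\frac{\delta_j^2}4=1-\omega_j .$$
Since $\int Z^2=\sum h_j(z_j^2+\delta_j^2/12)$, this shows
$$4\int Z^2\le\Gamma . \tag{A.3}$$

**Step 4: the cubic integral.** We claim that
$$\left|\int Z^3\right|\le\frac16\int Z^2 . \tag{A.4}$$
Since $Z$ may be replaced by $-Z$, it is enough to prove $\int Z^3+\frac16\int Z^2\ge0$. Let $-A=\min Z$, so that $0\le A\le\frac12$. The claim is clear if $A\le\frac16$.

Otherwise put $c=(A-\frac16)/2$ and $\varphi(z)=(z+A)(z-c)^2$. This function is non-negative on the range of $Z$. On the circle, $Z$ passes from $-A$ to 0 and back with slope at most 2 in modulus. Therefore
$$\int Z^3+\frac16\int Z^2+Ac^2=\int_0^1\varphi(Z)\ge\int_{-A}^0\varphi(z)\,\mathrm dz=\frac{A^4}{12}+\frac{cA^3}3+\frac{c^2A^2}2 .$$
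With $x=6A\in[1,3]$, the right side minus $Ac^2$ equals
$$\frac A{5184}\left[(x-2)^2(9x-10)+(4-x)\right].$$
The first summand in the bracket is at least $-1$ and the second is at least 1. This proves (A.4).

**Step 5: statements 1 to 3.** By (A.1)–(A.4),
$$|M_3-d|\le\frac43\int Z^2+\frac\Gamma6\le\frac65\int Z^2+\frac\Gamma5=\frac3{10}M_2 .$$
Statement 3 follows from $M_2\ge\frac23\Gamma$ and $\omega_j\le h^{*2}$, with $\Gamma=1$ if $P(X=Y)=0$. For statement 2,
$$v_0=1-\sum_j\omega_j-M_2\le\Gamma-M_2\le\tfrac12M_2 .$$

**Step 6: statement 4.** If $h^*\le\frac45$, then $\sum h_j^3\le(\frac45)^3+(\frac15)^3=0.52$. Hence $M_2\ge0.32>|d|-d^2$.

Otherwise there is a point $x_0$ with masses $f,g>\frac35$. Put $\varphi=s(X,x_0)$ and $\chi=s(x_0,Y)$. From $E(a+d-\varphi)^2\ge0$ and $E(b+d-\chi)^2\ge0$ we get
$$M_2+d^2-d=E(a+d)^2+E(b+d)^2-d\ge E\left[2s(\varphi+\chi)-\varphi^2-\chi^2-s\right].$$
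The bracket equals 2 if $Y<X=x_0$ or $x_0=Y<X$. It is at least $-3$ if $X$ and $Y$ lie strictly on the same side of $x_0$, and it is non-negative in all other cases. Its expectation is therefore at least
$$P(Y<x_0)\,[2f-3(1-f)]+P(X>x_0)\,[2g-3(1-g)]\ge0 .$$
Reversing the axis gives the same bound for $-d$. ∎

### A.4 Proof of Theorem 5.1

**Statement 1.** Let $X\in\{1,3\}$ and $Y\in\{2,4\}$ with $p=P(X=3)$ and $q=P(Y=2)$. Then
$$d=1-2pq,\qquad M_2=1-4p(1-p)q(1-q).$$
The pair $(p,q)=(\frac34,\frac23)$ satisfies $H_0$. At $p_\varepsilon=(3-\varepsilon)/4$ and $q_\varepsilon=(2-\varepsilon)/3$ we have $d=\frac56\varepsilon-\frac16\varepsilon^2$ and $M_2=\frac56-\frac7{36}\varepsilon+O(\varepsilon^2)$.

Let $I_\varepsilon$ be the sum of the Kullback–Leibler divergences of these two distributions from the corresponding null distributions. Taylor expansion gives
$$\frac{d^2}{2M_2}=\frac5{12}\varepsilon^2-\frac{15}{216}\varepsilon^3+O(\varepsilon^4),\qquad
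I_\varepsilon=\frac5{12}\varepsilon^2-\frac{17}{216}\varepsilon^3+O(\varepsilon^4).$$
Fix a small $\varepsilon>0$ with $I_\varepsilon<d^2/(2M_2)$, and choose attainable sample proportions that tend to $(p_\varepsilon,q_\varepsilon)$. By Stirling's formula, their probability under the null pair is $\exp(-mI_\varepsilon+o(m))$. For such data, $S>0$ and $S^2/m\to d^2/M_2$. Hence $\gamma\le I_\varepsilon M_2/d^2<\frac12$.

Spreading the four points over short disjoint intervals makes the distributions continuous and leaves all $s_{kl}$ unchanged.

**Statement 2.** Fix an integer $k\ge1$, and let $F_1=F_2$ be the Bernoulli distribution with mean $k/(m+n)$. Consider the event that the first sample contains no ones and the second contains exactly $k$. On this event $\hat d=k/n$, $\hat v_1=0$ and $\hat v_2=\hat d(1-\hat d)$, so $S\to\sqrt k$. By the Poisson limit theorem, the assumed bound implies
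$$\frac{e^{-k}k^k}{k!}\,(1+\rho_0)^{-k}\le Ce^{-\gamma k}.$$
Letting $k\to\infty$ gives the assertion. ∎

### A.5 Proof of Theorem 5.2

Take any sequence of null pairs $(F_1,F_2)$, so that $d=0$, and put $v=v_1/m+v_2/n$. After passing to a subsequence, either $m^2v\to\infty$ or $m^2v$ is bounded.

**The normal case.** Suppose that $m^2v\to\infty$. Decompose
$$s_{kl}=a(X_{1k})+b(X_{2l})+w_{kl}.$$
The residuals $w_{kl}$ are uncorrelated with variance $v_0$. By Lemma 3.4(2), their mean has variance $v_0/(mn)\le v/(2m)=o(v)$. The remaining part of $\hat d$ is a sum of independent terms bounded by $1/m=o(\sqrt v)$. By Lindeberg's theorem, $\hat d/\sqrt v$ tends to the standard normal distribution.

By (2.2), $4\hat\sigma_{DL}^2$ is the squared Euclidean norm of the suitably scaled, centered row and column means of $(s_{kl})$. This vector is the sum of a part from the residuals and a part from $a$ and $b$. The first part has expected squared norm $2v_0/(mn)=o(v)$. The squared norm of the second part has mean $v$ and variance $O(v/m^2)=o(v^2)$, because $|a|,|b|\le1$. Thus $4\hat\sigma_{DL}^2/v\to1$ in probability.

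The non-negative difference $4(\hat\sigma_{DL}^2-\hat\sigma_N^2)$ has mean $v_0/(mn)=o(v)$. Both statistics are therefore asymptotically standard normal.

**The Poisson case.** Suppose that $m^2v$ is bounded and $m/n\to\rho_0>0$. Then $M_2=O(1/m)$. By Lemma 3.4(3), both distributions put mass $1-O(1/m)$ on a common point $x_0$, which may depend on $m$.

Let $A^+,A^-$ count the observations of the first sample below and above $x_0$. Let $B^+,B^-$ count those of the second sample above and below $x_0$. Along a further subsequence, these counts tend to independent Poisson variables. Now $s(x,y)=s(x,x_0)+s(x_0,y)$ unless both arguments differ from $x_0$. So $d=0$ implies (5.1), and for bounded counts
$$m\hat d=A^+-A^-+\rho_0(B^+-B^-)+o(1),$$
$$m\hat v_1=A^++A^-+o(1),\qquad n\hat v_2=B^++B^-+o(1).$$
Also $\hat v_0\le\hat M_2/2=O(1/m)$. If all counts vanish, then $T=0$. By (2.2), both statistics converge in distribution to $T_\infty$.

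**Statement 1.** Letting the Poisson means tend to infinity shows that $\Psi(t)\ge2[1-\Phi(t)]$. The two cases then give the upper bound.

For the lower bound, take any means satisfying (5.1). Place the corresponding masses, that is, these means divided by $m$ or $n$, at $-1$ and $1$, and put the remaining mass at $x_0=0$. Then $d=o(1/m)$. Moving a mass $o(1/m)$ of $F_1$ from 0 to $-1$ or $1$ makes $d=0$ and does not change the Poisson limit.

**Statement 2.** Let $F_1=F_2$ be Bernoulli with mean $p$, where $mp\to0$ and $np\to\infty$. With probability tending to 1, the first sample consists of zeros and the number $k$ of ones in the second exceeds any fixed bound. For such data $T^2\ge k(n-1)/n$.

**Statement 3.** For continuous distributions, Lemma 3.4(3) gives $v\ge2/(3n)$. If $n/m^2\to0$, only the normal case can occur.

If $n/m^2\to\infty$, choose $\varepsilon>0$ with $m\varepsilon\to0$ and $\sqrt n\,\varepsilon\to\infty$. Let $F_2$ spread the masses $(1-\varepsilon)/2$ and $(1+\varepsilon)/2$ uniformly over $[-2,-1]$ and $[1,2]$. Let $F_1$ spread the masses $1/(1+\varepsilon)$ and $\varepsilon/(1+\varepsilon)$ uniformly over $[-\frac12,\frac12]$ and $[3,4]$. Then $d=0$.

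With probability tending to 1, the whole first sample lies in $[-\frac12,\frac12]$. In that case $\hat v_0=\hat v_1=0$, $\hat v_2\le1$ and $\hat d=\varepsilon+O_P(n^{-1/2})$. Hence $T\to\infty$ in probability. ∎
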